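# A Bump Stores Every Dichotomy up to Its Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyper-ridge classifies a point by whether it lies between two parallel hyperplanes. Flake concluded that in high dimension it has the same capacity and VC dimension as a perceptron. We show that the two units obey different laws. A perceptron realizes most dichotomies of up to about $2d$ Gaussian patterns in $d$ dimensions, but all dichotomies of only about $d$. For a centered hyper-ridge this gap vanishes: at every class proportion, the fraction of realizable dichotomies drops from exactly one to exponentially small at a single load. We deduce that a hyper-ridge with $\pm1$ weights shatters $(1-o(1))d$ random patterns, which is optimal, and that one with real weights shatters more random patterns than a perceptron can store. For multilayer networks of centered bumps, no labeling is asymptotically harder to fit than a random one. The results follow from a concentration inequality that we derive from symmetry by a topological argument.

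## 1 Introduction

A *hyper-ridge* [7] computes $\operatorname{sgn}(1-(w\cdot x-w_0)^2)$, and is the simplest model of a unit with a bump-like activation. We call it *centered* when $w_0=0$. Its power can be measured by the number of patterns on which it realizes most dichotomies, or by the number that it *shatters*, realizing all of them. For a perceptron, Cover's count [6] gives about $2d$ and $d$.

Flake [7] applied Cover's recurrence to hyper-ridges and arrived at the same two numbers. The recurrence does not hold, however. It allows 26 dichotomies of five points in the plane, while strips realize all 32 on a regular pentagon.

Most other work concerns one dichotomy, chosen independently of the patterns. This includes replica calculations for nonmonotonic units [5], the capacity of the symmetric binary perceptron [1, 3, 15], and recent variational formulas for spherical perceptrons [14, 20]. Mertens and Engel [12] studied the number of random patterns that can be shattered, which they call the typical VC dimension. They observed that it is hard to compute, because the missing dichotomies may be an exponentially small fraction. Gaussian concentration does not resolve this. It gives failure probabilities $e^{-cd}$ with $c$ small near capacity, and there are $2^p$ dichotomies of $p$ patterns.

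Our main result, Theorem 3.3, is that a centered hyper-ridge has no hard dichotomies. If a random dichotomy is realizable with probability even $e^{-cd}$, then with slightly smaller classes *every* dichotomy is realizable, including those chosen after inspecting the patterns.

The main tool, Theorem 2.2, gives failure probabilities $e^{-cd^2}$ for approximate solutions. That averaging over nearly orthogonal solutions improves concentration is an idea of Subag [18], which Huang and Sellke [9] used for large deviations of spherical spin glasses. They find such solutions through the structure of the Parisi formula. We obtain them from symmetry alone, without knowing the optimal value.

Section 2 proves the concentration inequality and applies it to multilayer networks. Section 3 proves the main theorem. Section 4 gives explicit comparisons with the perceptron, and Section 5 concludes.

## 2 Concentration for Even Units

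Throughout, $X$ is a matrix of independent standard Gaussians whose rows $x_i$ are the patterns, $|\cdot|$ is the Euclidean norm, and $C,C_0$ are absolute constants. We use Dudley's inequality and the following standard facts [19].

- An $L$-Lipschitz function of $X$ exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$.
- The unit sphere of $\mathbb R^k$ has an $\eta$-net of size at most $(1+2/\eta)^k$.
- If $X$ is $p\times d$ with $p\le Ad$, then $\|X\|\le B\sqrt d$ with probability at least $1-e^{-2d}$, where $B=\sqrt A+3$.

Let $r=2^m\ge2$ and $\Gamma=\mathbb Z_2^{2m}$. For $\gamma=(u,v)\in\Gamma$, the real Pauli matrix $\sigma_\gamma$ is the signed permutation matrix of order $r$ given by
$$\sigma_\gamma e_z=(-1)^{v\cdot z}e_{z+u},\qquad z\in\mathbb Z_2^m .$$
Since $\sigma_\gamma\sigma_{\gamma'}=\pm\sigma_{\gamma+\gamma'}$, conjugation defines an action of $\Gamma$.

The symmetric Pauli matrices other than the identity form a basis of the traceless symmetric matrices, a space of dimension $N=r(r+1)/2-1$. Conjugation by $\sigma_\gamma$ multiplies each of them by a character $\chi_J(\gamma)=\prod_{i\in J}(-1)^{\gamma_i}$, and the sets $J\subseteq\{1,\dots,2m\}$ that occur are distinct and nonempty. Denote these basis matrices by $S_J$. Let $\ell_i\le2^{i-1}$ count those with $\max J=i$, and put
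$$\Theta=\mathbb S^{\ell_1}\times\cdots\times\mathbb S^{\ell_{2m}}.$$
This product of spheres has dimension $N$, and $\Gamma$ acts freely on it by $\theta_i\mapsto(-1)^{\gamma_i}\theta_i$. For $n$ a multiple of $r$, let $Q_\gamma$ be the $n\times n$ block diagonal matrix whose blocks all equal $\sigma_\gamma$.

The first lemma is of Borsuk–Ulam type. We use the parity method of Bárány [4], with a model map on a product of spheres like that of Guth [8].

**Lemma 2.1** *Let $M$ be a continuous map from $\Theta$ to the symmetric $n\times n$ matrices with $M(\gamma\theta)=Q_\gamma M(\theta)Q_\gamma^T$. Then for some $\theta$ the largest eigenvalue of $M(\theta)$ has multiplicity at least $r$.*

**Proof** Let $\Sigma_j$ be the set of symmetric matrices whose largest eigenvalue has multiplicity exactly $j$. It is a submanifold of codimension $j(j+1)/2-1$ [13]. Its tangent vectors are the matrices whose compression to the top eigenspace is scalar. The union $\Sigma=\bigcup_{j\ge r}\Sigma_j$ is closed.

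Name the coordinates of $\theta_i$ as $\theta_{i,0}$ and $\theta_{i,J}$, where $J$ ranges over the sets above with $\max J=i$. Define
$$S(\theta)=\sum_J\Big(\theta_{\max J,\,J}\prod_{j\in J,\ j<\max J}\theta_{j,0}\Big)S_J,\qquad M_0(\theta)=\begin{pmatrix}S(\theta)&0\\0&-I_{n-r}\end{pmatrix}.$$
The map $M_0$ is equivariant. Since $S(\theta)$ is traceless, $M_0(\theta)\in\Sigma$ exactly when $S(\theta)=0$. By induction on $i$, this happens exactly when $\theta_{i,0}=\pm1$ for every $i$. These points form a single orbit. At each of them the derivative of $S$ in the coordinates $\theta_{i,J}$ is diagonal with entries $\pm1$, so $M_0$ is transverse to $\Sigma_r$.

Suppose that $M$ avoids $\Sigma$. Equivariant maps are sections of a vector bundle over the closed $N$-manifold $\Theta/\Gamma$. We may therefore take $M$ smooth and join $M_0$ to $M$ by a homotopy of sections transverse to every $\Sigma_j$ with $j\ge r$. For $j>r$ the codimension exceeds $N+1$, so the homotopy misses $\Sigma_j$. The preimage of $\Sigma$ in $(\Theta/\Gamma)\times[0,1]$ is then a compact one-dimensional manifold with exactly one boundary point, which is impossible. □

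**Theorem 2.2** *Let $r$ be a power of two dividing $p$ and $n$. Let $\Omega$ be a compact set of $n\times K$ matrices of Frobenius norm one, and let $f$ be continuous on $\Omega\times\mathbb R^{p\times n}$. Assume that*

1. *$|f(W,X)-f(W,X')|\le\|(X-X')W\|_F$;*
2. *$Q\Omega=\Omega$ and $f(QW,PXQ^T)=f(W,X)$ whenever $P$ and $Q$ are block diagonal with all blocks equal to the same signed permutation matrix of order $r$.*

*Then $F(X)=\min_{W\in\Omega}f(W,X)$ satisfies, for all $t>0$,*
$$\Pr\big(F>\mathbb EF+C_0\sqrt r+t\big)\le e^{-rt^2/2}.\tag{1}$$

**Proof** For a probability measure $\mu$ on $\Omega$, let $M_\mu=\int WW^T\,d\mu$, a positive semidefinite matrix of trace one. For $j=1,2,4,\dots,r$ define
$$F_j(X)=\inf\Big\{\int f(W,X)\,d\mu\ :\ \|M_\mu\|\le1/j\Big\}.$$
The argument below shows in particular that such measures exist. We have $F=F_1\le F_2\le\cdots\le F_r$. Also $F_j$ is $j^{-1/2}$-Lipschitz, because
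$$\int\|YW\|_F\,d\mu\le\big(\operatorname{tr}YM_\mu Y^T\big)^{1/2}\le\|Y\|_F/\sqrt j .$$
We will prove that
$$\mathbb EF_r-\mathbb EF_{r/2}\le C\sqrt r.\tag{2}$$
The hypotheses also hold with $r/2,r/4,\dots$ in place of $r$. Summing Equation 2 therefore gives $\mathbb EF_r\le\mathbb EF+C_0\sqrt r$, and concentration of $F_r$ gives Equation 1.

*A family of Gaussian matrices.* Let $P_\gamma$ be the $p\times p$ analogue of $Q_\gamma$. The maps $X\mapsto P_\gamma XQ_\gamma^T$ form an orthogonal action of $\Gamma$, since the signs in $\sigma_\gamma\sigma_{\gamma'}=\pm\sigma_{\gamma+\gamma'}$ cancel. Choose an orthonormal basis $E_k$ of $\mathbb R^{p\times n}$ on which $\Gamma$ acts by characters $\chi_{J(k)}$. With independent standard Gaussian tensors $G_k$, set
$$X(\theta)=\sum_k\Big\langle G_k,\bigotimes_{i\in J(k)}\theta_i\Big\rangle E_k,$$
where an empty tensor product is $1$. Each $X(\theta)$ is a standard Gaussian matrix, and $X(\gamma\theta)=P_\gamma X(\theta)Q_\gamma^T$.

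*Some member of the family has spread-out minimizers.* Fix the $G_k$. Take a probability measure on $\Omega$ that has full support and is invariant under the finite group $\{\pm Q_\gamma\}$. Reweight it by $e^{-\beta f(W,X(\theta))}$ and normalize, obtaining $\mu_\theta$. The map $\theta\mapsto M_{\mu_\theta}$ is continuous and equivariant. Since its trace is one, Lemma 2.1 gives a $\theta$ with $\|M_{\mu_\theta}\|\le1/r$.

As $\beta\to\infty$, the integral $\int f(W,X(\theta))\,d\mu_\theta$ tends to $F(X(\theta))$, uniformly in $\theta$ by compactness. Hence $\inf_\theta(F_r-F)(X(\theta))=0$. Writing $\Delta=F_r-F_{r/2}$, we conclude that $\inf_\theta\Delta(X(\theta))=0$ for every choice of the $G_k$. Therefore
$$\mathbb E\Delta=\mathbb E\sup_\theta Z_\theta,\qquad Z_\theta=\mathbb E\Delta-\Delta(X(\theta)).\tag{3}$$

*Every member of the family is nearly typical.* The function $\Delta$ is Lipschitz with constant $L=3/\sqrt r$. Let $\rho(\theta,\theta')=\min(2,|\theta-\theta'|)$. The inequality $1-st\le(1-s)+(1-t)$ on $[-1,1]^2$ shows that the unit tensors defining $X(\theta)$ and $X(\theta')$ differ by at most $\rho$.

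Following Schechtman [17], write $X(\theta)=U+V$ and $X(\theta')=U-V$. Then $U$ and $V$ are independent, and the coordinates of $V$ in the basis $E_k$ are independent with standard deviation at most $\rho/2$. Given $U$, the difference $Z_\theta-Z_{\theta'}$ is an odd, $2L$-Lipschitz function of $V$. It is therefore subgaussian with parameter $L\rho$.

Covering the $i$th sphere at scale $\eta\,2^{-(2m+1-i)/2}$, for $\eta\le 2$, gives an $\eta$-net of $\Theta$ whose size has logarithm at most
$$\sum_{i=1}^{2m}2^i\ln\big(1+2\cdot2^{(2m+1-i)/2}/\eta\big)\le Cr^2\ln(4/\eta).$$
By Dudley's inequality, the expectation in Equation 3 is $O(Lr)=O(\sqrt r)$. This proves Equation 2. □

To meet the divisibility requirement we will discard a few inputs. Let $w\in\mathbb R^d$ be a unit vector, $O$ an independent uniform orthogonal matrix, and $n=r\lfloor d/r\rfloor$. Let $w'$ be $O^Tw$ restricted to its first $n$ coordinates and normalized. The discarded coordinates have expected squared length at most $r/d$, so
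$$\mathbb E|O^Tw-w'|^2\le2r/d.\tag{4}$$
The matrix $XO$ is again standard Gaussian, and $(XO)(O^Tw)=Xw$.

Now consider a network that sees its input through $h=(w_1\cdot x,\dots,w_K\cdot x)$, with unit vectors $w_k$. Collect all other parameters, including gains and later layers, in $\lambda$. Suppose the loss $\ell_\lambda(y,h)\in[0,1]$ is even and $L$-Lipschitz in $h$, with $L\ge1$. Evenness holds whenever the first layer consists of centered bumps. Let $\operatorname{err}(y,X)$ be the infimum of the average loss on labels $y\in\{\pm1\}^p$.

**Corollary 2.3** *If $d/A\le p\le Ad$, then with probability at least $1-e^{-p}$, every $y$ satisfies*
$$\operatorname{err}(y,X)\le\mathbb E\operatorname{err}(y,X)+C_AL\sqrt K\,d^{-1/4}.$$

The expectation on the right equals the expected error for a random shuffle of $y$. Thus, when $L^2K=o(\sqrt d)$, random labels are asymptotically the hardest ones.

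**Proof** We may assume $d$ is large. Take a power of two $r\in[2\sqrt p,4\sqrt p)$ and fix $y$. Delete fewer than $r$ patterns from each class and fewer than $r$ inputs, so that all three counts are multiples of $r$. Let $\operatorname{err}'$ be the optimum of the reduced problem, still normalized by $p$. Then $\operatorname{err}\le\operatorname{err}'+2r/p$, and Equation 4 gives
$$\mathbb E\operatorname{err}'\le\mathbb E\operatorname{err}+Lp^{-1/2}\,\mathbb E\|X\|\sqrt{2Kr/d}.$$
Sort the rows by class and put $W=K^{-1/2}(w_1,\dots,w_K)$. The reduced loss, minimized over $\lambda$ and multiplied by $\sqrt p/(L\sqrt K)$, satisfies the hypotheses of Theorem 2.2. Taking $t=\sqrt r$ gives
$$\operatorname{err}'\le\mathbb E\operatorname{err}'+(C_0+1)L\sqrt{Kr/p}$$
except with probability $e^{-2p}$. A union bound over $y$ completes the proof. □

## 3 The Representation Power of a Centered Hyper-Ridge

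A dichotomy has *type* $(a,b)$ if it puts $a$ patterns inside the ridge and $b$ outside. A centered hyper-ridge realizes it exactly when, for some $w$,
$$\max_{i\text{ inside}}|x_i\cdot w|<\min_{j\text{ outside}}|x_j\cdot w|.$$
Let $R(a,b,d)$ be the probability of this event for a fixed dichotomy. It is also the expected fraction of dichotomies of that type that are realized, and it is nonincreasing in $a$ and $b$.

Theorem 2.2 produces only approximate solutions. Two lemmas let us pass between approximate and exact ones. The first is a variant of Kashin's theorem [10]. Xie [20, Proposition A.4] uses estimates similar to both to create a margin.

**Lemma 3.1** *For $A\ge1$ and $\delta\in(0,1)$ there is $c_1\in(0,1)$ such that, for $p\le Ad$, the following holds with probability at least $1-2e^{-d}$. For every set $T$ of at most $(1-\delta)d$ rows and every $e\in\mathbb R^p$ with $|e|\le c_1\sqrt d$, there is a $u$ such that*
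$$\|u\|_\infty\le d^{-1/2},\qquad\|Xu-e\|_\infty\le1,\qquad(Xu)_i=e_i\ \text{ for } i\in T.$$

**Proof** For a fixed unit vector $z$, the volume of the $\ell_1$ ball gives $\Pr(\|X^Tz\|_1\le2\nu d)\le(5\nu)^d$. Take a $(\nu/B)$-net of the unit vectors on each support of size at most $(1-\delta/2)d$. For small $\nu$, the union bound
$$2^{Ad}(3B/\nu)^{(1-\delta/2)d}(5\nu)^d$$
is at most $e^{-d}$. Together with $\|X\|\le B\sqrt d$, this gives $\|X^Tz\|_1\ge\nu d|z|$ for every $z$ with such a support.

Split an arbitrary $z$ as $z'+z''$, where $z'$ keeps the coordinates in $T$ and the $\lfloor\delta d/2\rfloor$ largest others. Then
$$|z''|\le\sqrt{2/(\delta d)}\,\|z_{T^c}\|_1,\qquad\nu d|z'|\le\|X^Tz\|_1+Bd|z''|.$$
For a suitable $c_1$ it follows that
$$c_1\sqrt d\,|z|\le d^{-1/2}\|X^Tz\|_1+\|z_{T^c}\|_1 .$$
The right side is the support function of the convex set of all $Xu+v$ with $\|u\|_\infty\le d^{-1/2}$, $\|v\|_\infty\le1$ and $v_T=0$. That set therefore contains the ball of radius $c_1\sqrt d$. □

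**Lemma 3.2** *For $A\ge1$ and $\eta>0$ there is $\tau\in(0,1)$ such that, for $p\le Ad$ and large $d$, the following holds with probability at least $1-2e^{-d}$. For every unit $w$ and every $s\ge0$, at most $(1+\eta)d$ patterns satisfy $\big||x_i\cdot w|-s\big|\le\tau$.*

**Proof** Assume $\|X\|\le B\sqrt d$, so only $s\le B\sqrt d+1$ matters. Replace $w$ and $s$ by points $w'$ and $s'$ of $\tau$-nets. With $D=B\sqrt{2/\eta}$, at most $\eta d/2$ of the values $x_i\cdot w$ change by more than $D\tau$. A violation thus leaves more than $(1+\eta/2)d$ patterns with $\big||x_i\cdot w'|-s'\big|\le(D+2)\tau$. The probability of this is at most
$$(3/\tau)^d\Big(\frac{B\sqrt d+1}{\tau}+1\Big)2^{Ad}\big(2(D+2)\tau\big)^{(1+\eta/2)d},$$
which is below $e^{-d}$ for small $\tau$ and large $d$. □

**Theorem 3.3** *For every $A\ge1$ and $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for large $d$. Suppose that $a+b\le Ad$ and $R(a,b,d)\ge e^{-cd}$. Let $a'\le(1-\varepsilon)a$ and $b'\le(1-\varepsilon)b$. Then, with probability at least $1-3e^{-d}$, centered hyper-ridges realize every dichotomy of type $(a',b')$ of $a'+b'$ Gaussian patterns.*

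**Proof** Take $c_1$ from Lemma 3.1 with $\delta=\varepsilon/4$, and $\tau$ from Lemma 3.2 with $\eta=\varepsilon/8$. Put $\kappa=c_1\tau/3$.

If $a'<d$, then almost surely each dichotomy has a $w$ orthogonal to its inside patterns and to none of its outside patterns. If $b'\le c_1^2d/9$, apply Lemma 3.1 with $T=\emptyset$ and with $e$ equal to $0$ inside and $3$ outside. So we may assume $a,b\ge c_1^2d/9$.

Let $r$ be a power of two in $(\zeta d/2,\zeta d]$, where $\zeta$ is a small constant chosen below. There are multiples $a'',b''$ of $r$ with $a'\le a''\le(1-\varepsilon/2)a$ and $b'\le b''\le(1-\varepsilon/2)b$. It suffices to treat type $(a'',b'')$, since every dichotomy of the smaller type extends to one of this type.

For such a dichotomy $y$, define
$$\mathcal H_y=\{h:\ |h_j|\ge|h_i|+\kappa\ \text{ for all } i\text{ inside and }j\text{ outside}\}.$$
Let $F_y$ be the minimum of $\operatorname{dist}(Xw,\mathcal H_y)$ over unit vectors $w$ supported on the first $n=r\lfloor d/r\rfloor$ coordinates.

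*Creating a margin.* Draw $a+b$ patterns and fix a dichotomy of type $(a,b)$. With probability at least $e^{-cd}-5e^{-d}$, it is realized by a unit vector $w$, the conclusions of both lemmas hold, and $\|X\|\le B\sqrt d$. Let $s$ be the largest inside value of $|x_i\cdot w|$. Call a pattern *tight* if $|x_i\cdot w|$ is within $\tau$ of $s$.

Retain $a''$ inside and $b''$ outside patterns, chosen uniformly and independently of $X$. The set $T$ of retained tight patterns has expected size at most
$$(1-\varepsilon/2)(1+\varepsilon/8)d\le(1-3\varepsilon/8)d.$$
By Markov's inequality, $|T|\le(1-\varepsilon/4)d$ with probability at least $\varepsilon/8$.

In that case, apply Lemma 3.1 with $e_i=c_1\operatorname{sgn}(x_i\cdot w)$ on the outside patterns of $T$ and $e_i=0$ elsewhere. Replace $w$ by $w+\tau u/2$. The inside patterns of $T$ do not move, and the outside patterns of $T$ move outward by $c_1\tau/2$. Every other retained pattern is not tight and moves by at most $\tau/2$. The two classes are now separated by a gap of $c_1\tau/2$. The new vector has length between $1/2$ and $3/2$, so after normalization the gap is at least $\kappa$.

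The retained patterns form a standard Gaussian matrix. We have shown that, with probability at least $e^{-2cd}$, it has norm at most $B\sqrt d$ and maps some unit vector into $\mathcal H_y$. Equation 4 and Markov's inequality give $\Pr(F_y\le2B\sqrt r)\ge e^{-2cd}/2$. Since $F_y$ is 1-Lipschitz,
$$\mathbb EF_y\le2B\sqrt r+\sqrt{4cd+2}.$$

*Passing to all dichotomies.* Sort the rows by class. Both class sizes are multiples of $r$, so $\mathcal H_y$ is invariant under the matrices $P$ of Theorem 2.2. Apply that theorem to $f(w,X)=\operatorname{dist}(Xw,\mathcal H_y)$ with $t=\sqrt r$. Except with probability $2^{Ad}e^{-r^2/2}\le e^{-d}$, every $y$ of type $(a'',b'')$ satisfies
$$F_y\le(2B+C_0+1)\sqrt r+\sqrt{4cd+2}\le\tfrac13\kappa c_1\sqrt d .$$
The last inequality holds once $\zeta$ and $c$ are small, because $\kappa$ and $c_1$ do not depend on them.

*Removing the error.* For each $y$, choose $w$ and $h\in\mathcal H_y$ attaining $F_y$. Lemma 3.1, with $T=\emptyset$ and scaled by $\kappa/3$, supplies $u$ with $\|X(w+u)-h\|_\infty\le\kappa/3$. The vector $w+u$ realizes $y$. □

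For a class proportion $\phi\in(0,1)$, let $p_d(\phi)$ be the largest $p$ with $R(\lfloor\phi p\rfloor,p-\lfloor\phi p\rfloor,d)\ge\frac12$. Thus $p_d(\phi)/d$ is the capacity in the usual sense. Let $p_d^*$ be the largest $p$ such that $R(a,b,d)\ge\frac12$ whenever $a+b=p$.

**Corollary 3.4** *Fix $\phi,\varepsilon\in(0,1)$. There is $c>0$ such that each of the following holds with probability tending to one as $d\to\infty$.*

1. *If $p\le(1-\varepsilon)p_d(\phi)$, all dichotomies with $\lfloor\phi p\rfloor$ inside patterns are realized.*
2. *If $p\ge(1+\varepsilon)p_d(\phi)$, at most a fraction $e^{-cd}$ of them are realized.*
3. *The patterns are shattered if $p\le(1-\varepsilon)p_d^*$, and are not shattered if $p\ge(1+\varepsilon)p_d^*$.*

**Proof** The hyperplanes $x_i\cdot w=\pm1$ cut weight space into at most $(2ep/d)^d$ cells, so both thresholds are $O(d)$. Both are at least $d-1$. We apply Theorem 3.3 with $\varepsilon/4$, which gives the first claim directly.

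For the second, suppose $R\ge e^{-cd}$ at $p=\lceil(1+\varepsilon)p_d(\phi)\rceil$. The theorem then gives $R>\frac12$ at $p_d(\phi)+1$, a contradiction. Monotonicity and Markov's inequality give the claim with $c/2$.

For the third, apply the first argument to each of the $p+1$ types, and the second to a type of size $p_d^*+1$ with $R<\frac12$. □

## 4 Comparing Bumps with Perceptrons

Shattering can now be proved by realizing one dichotomy of each type with modest probability. We do this first for binary weights and then for real weights. Let
$$I(q)=\sum_{j\ge1}\frac{q^{2j}}{2j(2j-1)}=\ln2-H\Big(\frac{1-q}2\Big),$$
where $H$ is binary entropy in nats. Two uniform sign vectors of length $n$ have normalized inner product $q$ with probability at most $e^{-nI(q)}$.

Let $Z$ be standard Gaussian with density $\varphi$, let $s=0.67448\ldots$ be the median of $|Z|$, and put $g(z)=\operatorname{sgn}(s^2-z^2)$. The next lemma is a case of the second moment condition studied in [1, 3].

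**Lemma 4.1** *If $Z,Z'$ are jointly standard Gaussian with correlation $q$, then $\psi(q)=\mathbb E\,g(Z)g(Z')$ satisfies $1+\psi(q)\le e^{I(q)}$.*

**Proof** The Hermite expansion gives
$$\psi(q)=\sum_{k=2,4,\dots}\frac{16\varphi(s)^2He_{k-1}(s)^2}{k!}\,q^k.$$
The coefficients sum to one, and the first three are below $.368$, $.199$ and $.116$. Hence
$$\psi(q)\le.368q^2+.199q^4+.116q^6+.317q^8,$$
$$e^{I(q)}-1\ge.5q^2+.208q^4+.095q^6+.051q^8 .$$
These bounds prove the claim for $q^2\le.775$.

It remains to treat $q=\cos t$ with $0<t\le\frac12$. Differentiating in the correlation gives
$$1-\psi(\cos t)=\frac4\pi\int_0^t\Big(e^{-s^2/(1+\cos v)}-e^{-s^2/(1-\cos v)}\Big)dv\ge.96\,t.$$
On the other hand,
$$2-e^{I(\cos t)}\le2H\big(\sin^2(t/2)\big)\le\tfrac12t^2\ln(4e/t^2)\le.95\,t.$$
Comparing the two proves the lemma. □

**Theorem 4.2** *For every $\alpha\in(0,1)$, with probability tending to one, the hyper-ridges $g(w\cdot x)$ with $w\in\{\pm d^{-1/2}\}^d$ shatter $p=\lfloor\alpha d\rfloor$ Gaussian patterns.*

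This is optimal. Even with an adjustable bias and width there are at most $2^d(p+1)^2$ dichotomies. By comparison, a perceptron with $\pm1$ weights has capacity about $0.83$, and simulations on random binary patterns put its typical VC dimension near $d/2$ [12].

**Proof** Fix $\alpha'\in(\alpha,1)$. Let $g_+$ and $g_-$ be the indicators of $|z|\le s-\kappa$ and $|z|\ge s+\kappa$, normalized to have Gaussian mean one. They are even and tend to $1\pm g$ in $L^2$ as $\kappa\to0$. Comparing Hermite coefficients and using $q^2\le2I(q)$, we can fix $\kappa>0$ such that for all $q$,
$$\mathbb E\,g_\pm(Z)g_\pm(Z')\le1+\psi(q)+o_\kappa(1)\,q^2\le e^{I(q)/\alpha'}.$$

Take any dichotomy of at most $\alpha'n$ patterns in $\mathbb R^n$. Let $Y$ count the $w\in\{\pm n^{-1/2}\}^n$ that realize it with margin $\kappa$ about $s$. The preceding bound gives $\mathbb EY^2\le(n+1)(\mathbb EY)^2$, so $\Pr(Y>0)\ge1/(n+1)$. By concentration, the least distance from any $Xw$ to the set of vectors with this margin has expectation at most $\sqrt{2\ln(n+1)}$.

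Choose $\delta$ small in terms of $\alpha,\alpha',\kappa$, and then $\zeta$ small in terms of $\delta$. Let $r\in(\zeta d/2,\zeta d]$ be a power of two. Split $X=(X_1,X_2)$, where $X_1$ has $n$ columns, $r$ divides $n$, and $\delta d\le d-n\le2\delta d$.

For each dichotomy, add fewer than $2r$ auxiliary patterns to make both class sizes multiples of $r$. Theorem 2.2 and a union bound show that, with probability tending to one, every dichotomy has a $w\in\{\pm n^{-1/2}\}^n$ and a vector $h$ of margin $\kappa$ with
$$|X_1w-h|\le(C_0+2)\sqrt r.$$
Multiply $w$ and $h$ by $\sqrt{n/d}$. The entries of $w$ become $\pm d^{-1/2}$, and $h$ keeps a margin of $3\kappa/4$. Lemma 3.1, applied to $X_2$ with $T=\emptyset$ and scaled by $\sqrt\delta$, gives $u$ with
$$\|u\|_\infty\le d^{-1/2},\qquad\|X_1w+X_2u-h\|_\infty\le\sqrt\delta\le\kappa/4 .$$

It remains to round $\sqrt d\,u$ to signs. We use the following theorem of Lovett and Meka [11]. If $v_1,\dots,v_p\in\mathbb R^k$ and $pe^{-\lambda^2/16}\le k/16$, then any point of $[-1,1]^k$ can be moved within the cube so that at least half of its coordinates are $\pm1$, while its inner product with each $v_i$ changes by at most $\lambda|v_i|$.

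By a union bound, with probability tending to one, every restriction of a row of $X$ to $k$ columns has length at most $C\sqrt{k\ln(16d/k)}$, for all $k$. Apply the theorem repeatedly to the $k$ unrounded coordinates, with $\lambda=4\sqrt{\ln(16d/k)}$. The number $k$ starts at $2\delta d$ or less and at least halves each time. Each entry of $X_2u$ therefore changes in total by $O(\sqrt\delta\ln(1/\delta))\le\kappa/4$. The total error is less than the margin, so the dichotomy is realized. □

For real weights we do not know the threshold, but it lies beyond the perceptron's capacity of two. The constant below is not optimized.

**Theorem 4.3** *With probability tending to one, centered hyper-ridges shatter $\lfloor2.4d\rfloor$ Gaussian patterns.*

**Proof** Let $p=\lfloor d/.415\rfloor$ and $k=p-d\le.585p$. Since $1/.415>2.4$, Theorem 3.3 reduces the claim to showing $R(a,b,d)\ge1/(4(p+1))$ whenever $a+b=p$. We may assume $a\ge d$ and $b\ge1$. Write $x=b/p=.585\,\xi$, so that $\xi\in(0,1]$.

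The column space of $X$ has the same law as the kernel of a $k\times p$ Gaussian matrix $G$. Let $t$ be a unit vector that vanishes inside and has independent uniform entries $\pm b^{-1/2}$ outside. Given $t$, the *planted* law draws the rows of $G$ independently with covariance $\Lambda=\mathrm{Id}-\beta tt^T$. Here $\beta=\beta(\xi)$ is the piecewise linear function with values $0,\ .57,\ .76,\ .855$ at $\xi=0,\frac13,\frac23,1$.

*Comparing the two laws.* We claim that
$$-\ln(1-\beta^2q^2)\le2\xi I(q)\qquad\text{for }|q|\le1.\tag{5}$$
Since $(1-e^{-2\xi I(q)})^{1/2}$ is concave in $\xi$, it suffices to check the three nonzero nodes. There $\beta^2\le\omega$, with $\omega=\frac13,\ .58,\ .732$ respectively, and we need
$$\sum_{j\ge1}\frac{q^{2j}}j\Big(\frac1{2j-1}-\frac{\omega^j}\xi\Big)\ge0 .$$
At the first node no coefficient is negative. At the other two, the leading coefficients are $.13$ and $.268$, while the negative coefficients total less than $.124$ and $.24$ in absolute value. This proves Equation 5.

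A Gaussian integral, as in [16], shows that the likelihood ratio of the planted law has second moment $\mathbb E(1-\beta^2(t\cdot t')^2)^{-k/2}$, where $t'$ is an independent copy of $t$. By Equation 5 and $b\ge\xi k$, this is at most $b+1$. By the Cauchy–Schwarz inequality, it is enough to realize the dichotomy with planted probability $\frac12$.

*Realizing the planted dichotomy.* By symmetry take $t\ge0$. Let $\mathcal K$ be the cone generated by the box $[-.9,.9]^a\times[.9+\eta,1/\eta]^b$, for a small $\eta>0$. Any nonzero point of $\mathcal K\cap\ker G$ realizes the dichotomy. Such a point exists exactly when a uniformly random subspace of codimension $k$ meets $\Lambda^{1/2}\mathcal K$ nontrivially. By [2, Theorem I], this has probability at least $\frac12$ if the projection of a standard Gaussian vector $z$ onto $\Lambda^{1/2}\mathcal K$ has expected squared length at least $k+C\sqrt p$.

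We bound the projection using the test vector $\Lambda^{1/2}v$. Inside, $v_i$ is $z_i$ clipped to the box. Outside, it is $z_i+1.15$ clipped to the box. For small $\eta$,
$$\text{inside:}\quad\mathbb Ez_iv_i>.631,\quad\mathbb Ev_i^2<.452;$$
$$\text{outside:}\quad\mathbb Ez_iv_i>.598,\quad\mathbb Ev_i^2<2.509,\quad(\mathbb Ev_i)^2>2.063 .$$
We have $z\cdot\Lambda^{1/2}v=z\cdot v+O(\sqrt p)$ in probability, and $|\Lambda^{1/2}v|^2=|v|^2-\beta(v\cdot t)^2$. By the law of large numbers, the expected squared projection divided by $p$ is at least
$$\frac{(.631-.033x)^2}{.452+x(2.057-2.063\beta)}-o(1),$$
uniformly in $x$. The fraction exceeds $.585$ by a fixed amount if $\xi(2.129-2.063\beta)\le.39$. On the three linear pieces of $\beta$, this quadratic in $\xi$ is at most $.322$, $.385$ and $.387$. □

Centered hyper-ridges are a subclass of Flake's, so Theorem 4.3 also shows that the capacity of two stated in [7, Theorem 3.4] is incorrect for Gaussian patterns.

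## 5 Conclusion

Over the upper half of its range of loads, a perceptron can be defeated by a suitable choice of labels. A centered bump cannot: for given class sizes, its worst dichotomy is asymptotically no harder than a typical one. The reason is that it does not distinguish $x$ from $-x$. Combined with permutations of the patterns, this symmetry forces near-solutions to spread over many directions, and a choice of $p$ labels cannot spoil all of them.

Several questions remain. For real weights we have not shown that $p_d(\phi)/d$ converges, nor whether a free bias increases it. Our patterns are Gaussian. Finally, the proofs show that suitable weights exist, but give no efficient way to learn them.
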